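\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[1]{\langle #1\rangle}
\newcommand{\prb}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\title{How Robust Is Non-Uniform Compressed Sensing?\\
Matching Bounds for Random Walsh Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
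\maketitle

\begin{abstract}
A fixed $s$-sparse vector in $\R^d$ is recovered exactly by $\ell_1$-minimization from about $s\log d$ random samples of a bounded orthonormal system. As Flinth observed, exact recovery forces a positive angle between the kernel and the descent cone, and hence some robustness to noise. That argument gives no constant. The textbook bound for the noise amplification is of order $\sqrt s$, whereas Gaussian measurements achieve order one.

We determine the true order for $m$ random Walsh measurements. Let $d$ be a large power of two, $\log^{15}d\le s\le d/\log^{15}d$ and $Cs\log d\le m\le d$, and put $\Lambda^2=1+s\log s\,\log(d/s)/m$. With probability at least $0.99$, the following holds. If the program is given the true noise level, the worst-case amplification of small noise is of order $\Lambda$. If the level is overestimated by a factor $R\ge1$, it is of order $R+\Lambda/R$. No choice of the parameter, not even one made with knowledge of signal and noise, achieves a smaller order than $\sqrt\Lambda$. For $s\asymp\sqrt d$ and $m\asymp s\log d$, the two orders are $(\log d)^{1/2}$ and $(\log d)^{1/4}$. For $m\le d^{9/10}$, the angle is of order $\Lambda^{-1}\sqrt{m/d}$.

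We prove the upper bounds, at every noise level, for general real isotropic measurement vectors with bounded entries.
\end{abstract}

\section{Introduction}

Let $x_0\in\R^d$ have $s$ non-zero entries. We observe $b=Ax_0+n$, where $A\in\R^{m,d}$ and $\norm{n}_2\le\nu$. The standard way of estimating $x_0$ is to solve
\begin{align}
\min\norm{x}_1\ \text{ subject to }\ \norm{Ax-b}_2\le\epsilon. \tag{$\calP_1^\epsilon$}
\end{align}
The behavior of this program depends on how $A$ acts on the descent cone $\calD$ of the $\ell_1$-norm at $x_0$. The \emph{restricted singular value} and the \emph{angle of separation} are defined by
\[
\sigma(A,x_0)=\min_{u\in\calD,\ \norm u_2=1}\norm{Au}_2,\qquad
\sin\theta(A,x_0)=\min_{u\in\calD,\ \norm u_2=1}\dist(u,\ker A).
\]
If $\sigma_{\min}(A)$ and $\sigma_{\max}(A)$ are the extreme non-zero singular values, then
\begin{align}\label{eq:angle}
\sigma_{\min}(A)\sin\theta(A,x_0)\le\sigma(A,x_0)\le\sigma_{\max}(A)\sin\theta(A,x_0).
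\end{align}
For $\epsilon\ge\nu$, every solution lies within $2\epsilon/\sigma(A,x_0)$ of $x_0$ \cite{CRPW,Flinth}.

Flinth \cite{Flinth} calls a positive lower bound on the angle an \emph{angular separation condition}, or $ASC$. He proves that it also yields stability for approximately sparse signals, and that exact recovery of $x_0$ implies the $ASC$ for some unspecified angle. For Gaussian matrices he quantifies this implication: an angle $\theta$ costs only $O(\theta d)$ measurements more than exact recovery. In this paper we ask how far the principle that robustness comes almost for free extends to structured random measurements.

\subsection*{The Problem of Worst-Case Noise}

We call $A$ a \emph{$K$-bounded random matrix} if its rows are $a_1^T/\sqrt m,\dots,a_m^T/\sqrt m$, where the $a_i$ are independent copies of a random vector $a\in\R^d$ with $\E\,aa^T=I$ and $\norm a_\infty\le K$. Our main example is the \emph{random Walsh matrix}. Here $d=2^N$, the coordinates are indexed by $\F_2^N$, and $a_i$ is the character $\chi_{\xi_i}(y)=(-1)^{\xi_i\cdot y}$ with a uniformly distributed frequency $\xi_i\in\F_2^N$. In this case $K=1$.

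For a fixed $x_0$, exact recovery holds with high probability once $m\gtrsim K^2s\log d$ \cite{CP}. At this sampling rate, the textbook error bound for $(\calP_1^\epsilon)$ is of order $\sqrt s\,\epsilon$ \cite[Theorem 12.22]{FR}. It has been suggested that the factor $\sqrt s$ may be an artifact of the proofs \cite{ABB}. Note that the signal is fixed in advance, but the noise may depend on $A$. The quantity of interest is therefore
\[
\err(\nu,\epsilon)=\sup\big\{\norm{x^*-x_0}_2 \ \big|\ \norm n_2\le\nu,\ x^*\text{ solves }(\calP_1^\epsilon)\text{ with }b=Ax_0+n\big\}.
\]

We will see that most of the factor is an artifact, but not all of it. Consider random Walsh matrices with $d$ large, $\log^{15}d\le s\le d/\log^{15}d$ and $Cs\log d\le m\le d$, and put
\begin{align}\label{eq:Lambda}
\Lambda=\Big(1+\frac{s\,\log s\,\log(d/s)}{m}\Big)^{1/2}.
\end{align}
Theorem \ref{th:walsh} states that, with high probability,
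\[
\sigma(A,x_0)\asymp\frac1\Lambda\qquad\text{and}\qquad
\err(\nu,R\nu)\asymp\Big(R+\frac\Lambda R\Big)\nu
\]
for all $R\ge1$ and sufficiently small $\nu$. So the bound obtained from the $ASC$ has the right order when $\epsilon=\nu$. By overestimating the noise level, its constant can be improved to the square root. No further improvement is possible: one noise vector keeps the solutions for \emph{all} $\epsilon\ge0$ at distance at least $c\sqrt\Lambda\,\nu$ from $x_0$. In this range of parameters, a bounded robustness constant for one fixed signal therefore costs $s\log s\log(d/s)$ Walsh measurements, although $s\log d$ suffice for exact recovery.

\subsection*{Related Work and Contributions of This Paper}

Bounded robustness constants follow from the restricted isometry property ($RIP$). For bounded systems it was established, with additional logarithmic factors in $m$, in \cite{RV,Bourgain,HR}. Cand\`es and Plan \cite{CP} introduced a \emph{weak $RIP$}, in which part of the support is fixed. They used it at the rate $s\log d$ to bound the errors of the Lasso and the Dantzig selector under Gaussian noise, with polylogarithmic losses. Our upper bounds follow their strategy of pairing such an estimate with an inexact dual certificate. Exaggerating the noise level is a known device for suppressing false non-zero entries \cite{DET}.

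On the negative side, the closest work is that of B\l asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR}. By a second moment argument over subspaces, they show that random Walsh matrices with fewer than $ck\log k\log(d/k)$ rows have $k$-sparse kernel vectors, provided that $k$ and $d/k$ are at least polylogarithmic. This rules out uniform recovery. It does not by itself show that a solution of $(\calP_1^\epsilon)$ is far from a sparse signal fixed in advance, since adding a kernel vector leaves the data unchanged. We adapt their argument to subspaces that contain a prescribed small number of samples. For matrix completion and blind deconvolution, Krahmer and St\"oger \cite{KS} showed that restricted singular values can be small in spite of exact recovery.

The contributions of this paper are the matching bounds above, in particular the law $R+\Lambda/R$, and lower bounds that hold for all actual minimizers and all tunings.

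One tool, Lemma \ref{lem:weak}, is a one-sided weak $RIP$ estimate. Its proof combines the level set decomposition of \cite{Bourgain,HR} with online learning \cite{KW}, which was used for covering estimates in \cite{Zhang}. Without the fixed support it is the lower half of an $RIP$ bound, and we claim no novelty for that case. As far as we recall, the idea of charging all scales to a single entropy budget appears in a 2026 preprint on the $RIP$ by Burstein, Iosevich and Krause, which we have not been able to consult. We give a complete proof.

\subsection*{Notation}

Throughout, $d\ge2$, and $x_0\neq0$ is a fixed vector with support $S$, sparsity $s=\abs S$ and sign vector $\omega=\sgn(x_0)$. We write $u_J$ for the vector that agrees with $u$ on $J$ and vanishes elsewhere, and $\one_J$ for the indicator vector of $J$. Thus
\[
\calD=\{u \mid \sprod{\omega,u}+\norm{u_{S^c}}_1\le0\}.
\]
We put $\tau_0=\omega$, and for $t>0$
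\[
\tau_t(i)=\omega(i)\min\{1,\abs{x_0(i)}/t\},
\]
so that $x_0-t\tau_t$ is the soft thresholding of $x_0$ at level $t$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ is equality up to such constants. We have not tried to optimize them.

\section{Two Deterministic Robustness Estimates}

We begin with a sufficient condition. It involves a second sparsity level $k\le s$, which describes how well $A$ treats the coordinates outside of $S$.

\begin{prop}\label{prop:upper}
Let $0<k\le s$. Suppose that
\begin{align}\label{eq:weak}
\norm u_2\le25\norm{Au}_2+\frac{\norm{u_{S^c}}_1}{\sqrt k}\qquad\text{for all }u\in\R^d,
\end{align}
and that for each $t\ge0$, the vector $e=(A^TA-I)\tau_t$ satisfies $\norm e_\infty\le1/2$ and $\norm{e_S}_2\le\sqrt k/4$. Then the following hold.
\begin{enumerate}[(1)]
\item $\sigma(A,x_0)\ge\frac1{58}\sqrt{k/s}$.
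\item $\err(\nu,\epsilon)\le150\,\epsilon+64\sqrt{s/k}\;\nu^2/\epsilon$ whenever $0<\nu\le\epsilon$.
\item If $\check x\in\R^d$ and $\norm{b-A\check x}_2\le\epsilon$, every solution $x^*$ of $(\calP_1^\epsilon)$ satisfies
\[
\norm{x^*-\check x}_2\le116\sqrt{s/k}\;\epsilon+8\norm{\check x-x_0}_1/\sqrt k.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $\tau=\tau_t$ and $g_\tau(w)=\sprod{\tau,w}+\norm{w_{S^c}}_1$. For every $w$,
\[
\sprod{A\tau,Aw}=\sprod{\tau,w}+\sprod{e,w}\le g_\tau(w)-\tfrac12\norm{w_{S^c}}_1+\tfrac14\sqrt k\norm w_2 .
\]
We solve this for $\norm{w_{S^c}}_1$ and insert the result in \eqref{eq:weak}. This gives
\begin{align}\label{eq:key}
\norm w_2\le50\norm{Aw}_2+\frac4{\sqrt k}\big(g_\tau(w)-\sprod{A\tau,Aw}\big).
\end{align}
Moreover $\norm{A\tau}_2^2=\norm\tau_2^2+\sprod{e,\tau}\le3s/2$, so $\norm{A\tau}_2\le2\sqrt s$. For $\tau=\omega$ we obtain
\[
\norm w_2\le58\sqrt{s/k}\,\norm{Aw}_2+4g_\omega(w)/\sqrt k .
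\]
Since $g_\omega\le0$ on $\calD$, this proves (1). For (3), take $w=x^*-\check x$. Then $\norm{Aw}_2\le2\epsilon$, and $\norm{x^*}_1\le\norm{\check x}_1$ implies
\[
g_\omega(w)\le\norm{x_0+w}_1-\norm{x_0}_1\le2\norm{\check x-x_0}_1.
\]

Let us turn to (2). If $\norm b_2\le\epsilon$, then $x^*=0$, and \eqref{eq:weak} gives $\norm{x_0}_2\le50\epsilon$. Otherwise, consider the continuous function $t\mapsto\norm{tA\tau_t+n}_2$. It is at most $\epsilon$ at $t=0$ and equals $\norm b_2$ for large $t$. Choose a $t$ at which it equals $\epsilon$, and put
\[
\tau=\tau_t,\qquad x_1=x_0-t\tau,\qquad w=x^*-x_1 .
\]
The point $x_1$ is feasible, so $\norm{Aw}_2\le2\epsilon$. Since $\sprod{\tau,x_1}=\norm{x_1}_1$,
\[
\norm{x_1}_1\ge\norm{x^*}_1\ge\sprod{\tau,x^*}+\norm{x^*_{S^c}}_1=\norm{x_1}_1+g_\tau(w),
\]
that is, $g_\tau(w)\le0$. We claim that
\begin{align}\label{eq:second}
-\sprod{A\tau,Aw}\le16\sqrt s\,\nu^2/\epsilon .
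\end{align}
For $\epsilon\le2\nu$, this follows from the Cauchy--Schwarz inequality. For $\epsilon>2\nu$, we have $t\norm{A\tau}_2\ge\epsilon/2$, and hence $t\ge\epsilon/(4\sqrt s)$. The residual $r=b-Ax_1=tA\tau+n$ satisfies $\norm{r-Aw}_2\le\epsilon=\norm r_2$. Therefore $\sprod{r,Aw}\ge\frac12\norm{Aw}_2^2$, and
\[
-t\sprod{A\tau,Aw}\le\sprod{n,Aw}-\tfrac12\norm{Aw}_2^2\le\tfrac12\nu^2 .
\]
This proves \eqref{eq:second}. Now \eqref{eq:key} yields $\norm w_2\le100\epsilon+64\sqrt{s/k}\,\nu^2/\epsilon$. Finally, $x_1-x_0$ is supported on $S$, so \eqref{eq:weak} gives $\norm{x_1-x_0}_2\le25\norm{r-n}_2\le50\epsilon$.
\end{proof}

Each of the two terms in (2) has a counterpart from below. The first is caused by shrinkage. If $0\le t\le\min_{i\in S}\abs{x_0(i)}$ and $x_0-t\omega$ is feasible, every solution satisfies
\begin{align}\label{eq:shrink}
\norm{x^*-x_0}_2\ge t\sqrt s ,
\end{align}
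because $\norm{x_0}_1-\sqrt s\norm{x^*-x_0}_2\le\norm{x^*}_1\le\norm{x_0}_1-ts$.

The second is caused by sets $V$ for which $A\one_V$ is short, but which still have a dual certificate. The next proposition shows that the program then reproduces a fixed portion of the false signal $\one_V$. From now on we put $\eta=1/100$.

\begin{prop}\label{prop:lower}
Let $V$ be a set of $k$ coordinates, $1\le k\le s$. Let $h\in\R^m$, $z=A^Th$ and $e=(A^TA-I)\omega$. Suppose that
\[
z_V=\one_V,\qquad \norm{z_{V^c}}_\infty,\ \norm e_\infty\le\eta,\qquad \norm{z_S}_2,\ \norm{e_S}_2\le\eta\sqrt k .
\]
Then the following holds for all sufficiently small $\gamma>0$. If
\[
b=A(x_0+\gamma\one_V)\qquad\text{and}\qquad0\le\epsilon\le\frac{\gamma k\sqrt s}{40\norm h_2^2},
\]
every solution of $(\calP_1^\epsilon)$ satisfies $\norm{x^*-x_0}_2\ge\gamma\sqrt k/10$.
\end{prop}

\begin{proof}
After dividing by $\gamma$, we may assume that $\gamma=1$ and that the non-zero entries of $x_0$ are as large as we wish. Put $t=\epsilon/\norm{A\omega}_2$. Since $\norm{A\omega}_2^2\ge(1-\eta)s$, we have
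\begin{align}\label{eq:t}
t\norm h_2^2\le k/20 .
\end{align}
The point $x_1=x_0+\one_V-t\omega$ is feasible, and its signs on $S$ are given by $\omega$. Suppose that $\norm{x^*-x_0}_2<\sqrt k/10$, and let $w=x^*-x_1$. From
\[
\norm{x_0}_1-\sqrt s\norm{x^*-x_0}_2\le\norm{x^*}_1\le\norm{x_1}_1\le\norm{x_0}_1+k-ts
\]
we get $t\sqrt s\le1.1\sqrt k$, and hence $\norm w_2\le3\sqrt k$. Define
\[
X=-\sum_{i\in V\setminus S}w(i)=\abs{V\setminus S}-\sum_{i\in V\setminus S}x^*(i),\qquad Y=\norm{w_{(S\cup V)^c}}_1 .
\]
We have $\abs{V\cap S}\le\norm{z_S}_2^2\le\eta^2k$, and the last sum has modulus at most $k/10$. Thus $0.8k\le X\le1.1k$.

The inequality $\norm{x^*}_1\le\norm{x_1}_1$ implies $\sprod{\omega,w}\le X-Y$. Since $\norm{e_{S\cup V}}_2\le2\eta\sqrt k$,
\begin{align}\label{eq:opt}
\sprod{A\omega,Aw}=\sprod{\omega,w}+\sprod{e,w}\le X+6\eta k-(1-\eta)Y\le1.16k-0.99Y .
\end{align}
The feasibility of $x^*$ reads $\norm{Aw-tA\omega}_2\le t\norm{A\omega}_2$, that is,
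\begin{align}\label{eq:feas}
\norm{Aw}_2^2\le2t\sprod{A\omega,Aw}.
\end{align}
In particular $\sprod{A\omega,Aw}\ge0$. (For $t=0$ this holds because $Aw=0$.) So $Y\le1.2k$ by \eqref{eq:opt}, and
\[
\sprod{h,Aw}=\sprod{z,w}\le-X+3\eta k+\eta Y\le-0.75k .
\]
On the other hand, \eqref{eq:t}, \eqref{eq:opt} and \eqref{eq:feas} give
\[
\sprod{h,Aw}^2\le2t\norm h_2^2\sprod{A\omega,Aw}\le0.116k^2 .
\]
This is a contradiction.
\end{proof}

\section{How Robust Is Recovery from Bounded Measurements?}

We now apply the two propositions to random matrices. For Walsh matrices, the hypotheses of both will be met with values of $k$ of the same order.

\subsection{Upper Bounds for All Bounded Systems}

\begin{theo}\label{th:upper}
Let $A$ be a $K$-bounded random matrix and $\delta\in[1/m,1/2]$. Suppose that $m\ge CK^2s\log(dm)\log(1/\delta)$, and put
\[
\Lambda_K=\Big(1+\frac{K^2s\,\log m\,\log(2d/s)}m\Big)^{1/2}.
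\]
With probability at least $1-\delta$, the following hold.
\begin{enumerate}[(1)]
\item $\sigma(A,x_0)\ge c/\Lambda_K$.
\item $\err(\nu,R\nu)\le C(R+\Lambda_K/R)\,\nu$ for all $\nu>0$ and $R\ge1$.
\item For all $\check x$, $b$ and $\epsilon$ with $\norm{b-A\check x}_2\le\epsilon$, every solution of $(\calP_1^\epsilon)$ satisfies
\[
\norm{x^*-\check x}_2\le C\Lambda_K\big(\epsilon+\norm{\check x-x_0}_1/\sqrt s\big).
\]
\end{enumerate}
\end{theo}

The assumption on $m$ implies $\Lambda_K^2\le1+\log(2d/s)$. The proof uses two lemmata, one for each hypothesis of Proposition \ref{prop:upper}. The proof of the first is deferred to Appendix \ref{app}.

\begin{lem}\label{lem:weak}
There is an absolute constant $C_1$ with the following property. Let $A$ be a $K$-bounded random matrix, $0<k\le d$, $m\ge2$ and
\[
m\ge C_1K^2\big(s+k\log(6d/k)\big)\log m .
\]
Then \eqref{eq:weak} holds with probability at least $1-1/(2m)$.
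\end{lem}

\begin{lem}\label{lem:cert}
For each $\beta\in(0,1)$ there is a constant $C(\beta)$ with the following property. Let $A$ be a $K$-bounded random matrix, $0<\delta\le1/2$ and $m\ge C(\beta)K^2s\log d\log(1/\delta)$. With probability at least $1-\delta/2$, all the vectors $e=(A^TA-I)\tau_t$, $t\ge0$, satisfy
\[
\norm e_\infty\le\beta\qquad\text{and}\qquad\norm{e_S}_2\le\beta\sqrt{s/\log d}.
\]
\end{lem}

\begin{proof}
We use Bernstein's inequality in Euclidean spaces, a consequence of \cite[Theorem 3.4]{Pinelis}: if $Y_1,\dots,Y_m$ are independent and centered, with $\norm{Y_i}_2\le B$ and $\E\norm{Y_i}_2^2\le v$, then
\[
\prb{\Big\Vert\frac1m\sum_iY_i\Big\Vert_2\ge\rho}\le2\exp\Big(-\frac{m\rho^2}{2v+2B\rho/3}\Big).
\]
Order $S$ by decreasing $\abs{x_0(i)}$. Each $\tau_t$ is a convex combination of $0$ and the vectors $\omega_J$, where $J$ runs through the initial segments of $S$. It is therefore enough to treat these vectors.

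A coordinate of $(A^TA-I)\omega_J$ is an average as above, with $v=K^2s$ and $B=2K^2s$. It exceeds $\beta$ in modulus with probability at most $2\exp(-m\beta^2/(4K^2s))$. By a union bound over at most $d^2$ such events, the first estimate fails with probability at most $\delta/4$.

For any $J\subseteq S$, the vector $((A^TA-I)\omega_J)_S$ is an average of copies of $a_S\sprod{a,\omega_J}-\omega_J$. We can take $v=K^2s\abs J$ and $B=2K^2\sqrt s\abs J$. So for $\rho\le\sqrt s$, its norm exceeds $\rho$ with probability at most $2\exp(-m\rho^2/(4K^2s\abs J))$.

Decompose the ordered set $S$ dyadically. Generation $i\ge0$ consists of at most $2^i$ intervals of length at most $2^{1-i}s$. Each initial segment is a disjoint union of at most one interval per generation. In generation $i$ we use the threshold $\rho_i=\frac\beta7\,2^{-i/4}\sqrt{s/\log d}$. Then $\sum_i\rho_i\le\beta\sqrt{s/\log d}$, and the probability that some threshold is exceeded is at most
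\[
\sum_{i\ge0}2^{i+1}\exp\Big(-\frac{2^{i/2}\beta^2m}{392K^2s\log d}\Big)\le\frac\delta4 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Put $k=s/(C_2\Lambda_K^2)$ with a large absolute constant $C_2$. Since $\Lambda_K^2\le1+\log(2d/s)\le2d/s$, we have $6d/k\le3C_2(2d/s)^2$. Therefore
\[
K^2k\log(6d/k)\log m\le\frac{2+\log_2(3C_2)}{C_2}\cdot\frac{K^2s\log(2d/s)\log m}{\Lambda_K^2}\le\frac m{2C_1}.
\]
We also have $K^2s\log m\le m/(2C_1)$ if $C$ is large, so Lemma \ref{lem:weak} applies. Next, $k\ge s/(4C_2\log d)$. Hence Lemma \ref{lem:cert} with $\beta=\min\{\eta,1/(8\sqrt{C_2})\}$ supplies the other hypothesis of Proposition \ref{prop:upper}. The total failure probability is at most $1/(2m)+\delta/2\le\delta$.
\end{proof}

\subsection{Can the Upper Bounds Be Improved?}

Our main result shows that they cannot.

\begin{theo}\label{th:walsh}
Let $d=2^N$ be sufficiently large, and let $x_0$ have exactly $s$ non-zero entries, where $\log^{15}d\le s\le d/\log^{15}d$. Let $A$ be a random Walsh matrix, $\delta\in[1/m,1/2]$ and
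\[
Cs\log d\,\log(1/\delta)\le m\le d .
\]
Define $\Lambda$ by \eqref{eq:Lambda}. With probability at least $1-\delta-(\log d)^{-1/2}$, the following hold.
\begin{enumerate}[(1)]
\item $\sigma(A,x_0)\asymp1/\Lambda$. If $m\le d^{9/10}$, then also $\sin\theta(A,x_0)\asymp\Lambda^{-1}\sqrt{m/d}$.
\item For every $R\ge1$ and all sufficiently small $\nu>0$,
\[
\err(\nu,R\nu)\asymp(R+\Lambda/R)\,\nu .
\]
\item For all sufficiently small $\nu>0$, there is a noise vector $n$ with $\norm n_2=\nu$ such that for every $\epsilon\ge0$, every solution of $(\calP_1^\epsilon)$ with $b=Ax_0+n$ satisfies
\[
\norm{x^*-x_0}_2\ge c\sqrt\Lambda\,\nu .
\]
\end{enumerate}
The thresholds for $\nu$ may depend on $x_0$ and $A$, and in (2) on $R$.
\end{theo}

The set $V$ in Proposition \ref{prop:lower} will be a coset of $H^\perp$, where $H\subseteq\F_2^N$ is a subspace that has received too few samples. The number of samples in $H$ will be adapted to $R$. For $j=0$, the following lemma is essentially the result of \cite{BLLMR}.

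\begin{lem}\label{lem:sub}
Let $N$ be large and $k=2^\alpha$, where $\alpha$ is an integer with
\[
\min\{\alpha,N-\alpha\}\ge13\log_2N\qquad\text{and}\qquad m/k\le\alpha(N-\alpha)/8 .
\]
Let $j\le m/(2k)$ be an integer with $j=0$ or $j\ge4\eta^{-2}\log d$. With probability at least $1-5/N$, there is a subspace $H$ of codimension $\alpha$ such that exactly $j$ of the $\xi_i$ lie in $H$, these are distinct, and
\begin{align}\label{eq:bias}
\Big\vert\sum_{i:\,\xi_i\in H}\chi_{\xi_i}(y)\Big\vert\le\eta j\qquad\text{for all }y\notin H^\perp .
\end{align}
\end{lem}

\begin{proof}
Let $r=\lceil3\log_2N\rceil$. At most $2^{rN}$ binary $\alpha\times(N-\alpha)$ matrices have rank at most $r$, and $rN\le\alpha(N-\alpha)/2$. A greedy selection therefore gives at least $2^{\alpha(N-\alpha)/2}$ matrices whose pairwise differences have rank larger than $r$. Their graphs form a family $\mathcal F$ of subspaces of codimension $\alpha$. Distinct members $H,H'$ satisfy
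\[
1/k\le\rho:=\abs{H\cap H'}/\abs H\le N^{-3}.
\]
Let $Z_H=\abs{\{i\mid\xi_i\in H\}}$, which is binomial with parameters $m$ and $q=1/k$. Let $\pi=\prb{Z_H=j}$, and let $Z$ count the $H\in\mathcal F$ with $Z_H=j$. The binomial probabilities increase up to the mean. So $\pi\ge(1-q)^m\ge e^{-\alpha(N-\alpha)/4}$, and $\E Z\ge N$.

Conditionally on $Z_H=j$, the variable $Z_{H'}$ is the sum of two independent binomial variables with parameters $(j,\rho)$ and $(m-j,q')$, where
\[
q'=\frac{1-\rho}{k-1}\in[(1-\rho)q,\ q].
\]
Since $j\le(m-j)q'$, the probabilities of the second variable increase on $\{0,\dots,j\}$. Hence
\begin{align*}
\prb{Z_{H'}=j\mid Z_H=j}&\le\binom{m-j}j(q')^j(1-q')^{m-2j}\\
&\le\pi\Big(\frac{1-q'}{1-q}\Big)^m(1-q)^{-j}
\le\pi\exp\Big(\frac{2\rho m}k+\frac{2j}k\Big)\le\pi e^{1/N}.
\end{align*}
In the last step we used $m/k\le N^2/32$ and $k\ge N^{13}$. Thus $\E Z^2\le\E Z+e^{1/N}(\E Z)^2$.

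Conditionally on $Z_H=j$, the frequencies in $H$ are independent and uniform in $H$. For $y\notin H^\perp$, the summands in \eqref{eq:bias} are then independent random signs. For $j>0$, Hoeffding's inequality shows that distinctness or \eqref{eq:bias} fails with probability at most $j^2/\abs H+2de^{-\eta^2j/2}\le1/N$. For $j=0$, neither can fail. So the number $Z'\le Z$ of members of $\mathcal F$ with all the required properties has $\E Z'\ge(1-1/N)\E Z$. By the Cauchy--Schwarz inequality,
\[
\prb{Z'>0}\ge\frac{(\E Z')^2}{\E Z^2}\ge\frac{(1-1/N)^2}{1/N+e^{1/N}}\ge1-\frac5N . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:walsh}]
\emph{Step 1: Consequences of Theorem \ref{th:upper}.} We have $\Lambda_1\le2\Lambda$. For $m\le s^2$ this follows from $\log m\le2\log s$, and for $m>s^2$ we have $\Lambda_1^2\le2$. Theorem \ref{th:upper} thus gives the lower bound on $\sigma(A,x_0)$ and the upper bound in (2). On the event used in its proof, the vector $e=(A^TA-I)\omega$ satisfies
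\begin{align}\label{eq:e}
\norm e_\infty\le\eta,\qquad\norm{e_S}_2\le\eta\sqrt{s/\log d},
\end{align}
and $\norm{A\omega}_2\le2\sqrt s$. We work on this event.

\emph{Step 2: Shrinkage.} Since $-\omega\in\calD$, we have $\sigma(A,x_0)\le2$. Take $n=-\nu A\omega/\norm{A\omega}_2$. Then $x_0-t\omega$ is feasible for every $\epsilon$ if $t=\nu/\norm{A\omega}_2$. It is feasible for $\epsilon=R\nu$ if $t=(R+1)\nu/\norm{A\omega}_2$. By \eqref{eq:shrink}, the errors for small $\nu$ are at least $\nu/2$ and $R\nu/2$, respectively. This proves (2) for $R\ge\sqrt\Lambda$. If $\Lambda<10^6$, it proves everything except the claim about the angle. In Steps 3 to 5 we may therefore assume $\Lambda\ge10^6$.

\emph{Step 3: Choice of the subspaces.} Let $k=2^\alpha$ be the power of two with
\[
\frac{16m}{\log s\log(d/s)}\le k<\frac{32m}{\log s\log(d/s)} .
\]
Then $s/\log d\le k\le64s/\Lambda^2$. Consequently
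\[
\alpha\ge\max\{\tfrac12\log_2s,\ 14\log_2\log d\},\qquad N-\alpha\ge\log_2(d/s)\ge15\log_2\log d ,
\]
and $k$ satisfies the assumptions of Lemma \ref{lem:sub}. We apply the lemma with $j=0$, and with
\[
j=j_R=\lceil1600R^2m/s\rceil\qquad\text{for each power of two }R\in[1,2\sqrt\Lambda].
\]
These values are admissible, because $4\eta^{-2}\log d\le j_R\le6404\Lambda m/s\le m/(2k)$. There are at most $\log N$ values in all. So all the subspaces exist with probability at least $1-5\log N/N$.

\emph{Step 4: The restricted singular value.} Let $H$ be the subspace for $j=0$. Then $A\one_{H^\perp}=0$ and $\abs{H^\perp}=k$. The vector $u=\one_{H^\perp}-(k/s)\omega$ lies in $\calD$. It satisfies $\norm u_2\ge\sqrt k/2$ and $\norm{Au}_2\le2k/\sqrt s$. Hence $\sigma(A,x_0)\le4\sqrt{k/s}\le32/\Lambda$.

\emph{Step 5: The noise.} Let $H$ be the subspace for $j=j_R$, and put $\varphi=\frac1j\sum_{i:\,\xi_i\in H}\chi_{\xi_i}$. These frequencies are distinct, so the mean of $\varphi^2$ over $\F_2^N$ is $1/j$. By averaging, there is a $p\in\F_2^N$ with
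\[
\sum_{y\in S}\varphi(y+p)^2\le s/j\le\eta^2k .
\]
Let $V=p+H^\perp$. Define $h(i)=\sqrt m\,\chi_{\xi_i}(p)/j$ if $\xi_i\in H$, and $h(i)=0$ otherwise. Then
\[
A^Th=\varphi(\cdot+p),\qquad\norm h_2^2=m/j,\qquad A\one_V=(kj/m)\,h .
\]
By \eqref{eq:bias} and \eqref{eq:e}, all hypotheses of Proposition \ref{prop:lower} hold. The noise $n=\gamma A\one_V$ has norm $\nu=\gamma k\sqrt{j/m}$. The proposition covers all $\epsilon$ up to $\nu\sqrt{sj/m}/40\ge R\nu$. So for small $\nu$,
\begin{align}\label{eq:main}
\norm{x^*-x_0}_2\ge\frac\nu{10}\sqrt{\frac m{jk}}\ge\frac{\Lambda\nu}{4000R}\qquad\text{for all }\epsilon\in[0,R\nu].
\end{align}
Rounding a given $R\le\sqrt\Lambda$ up to a power of two, we obtain the remaining case of (2).

For (3), take a power of two $R\in[\sqrt\Lambda,2\sqrt\Lambda]$ and the corresponding noise. The range $\epsilon\le R\nu$ is covered by \eqref{eq:main}. For $\epsilon>R\nu$, the point $x_0-t\omega$ with $t=(R-1)\nu/\norm{A\omega}_2$ is feasible. By \eqref{eq:shrink}, the error is then at least $(R-1)\nu/2$.

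\emph{Step 6: The angle.} The non-zero eigenvalues of $A^TA$ are $d/m$ times the multiplicities of the sampled frequencies. If $m\le d^{9/10}$, some frequency occurs at least $20$ times with probability at most $m^{20}/d^{19}\le1/d$. Outside this event, $\sigma_{\min}(A)\asymp\sigma_{\max}(A)\asymp\sqrt{d/m}$, and \eqref{eq:angle} gives the angle. The total failure probability is at most $\delta+5\log N/N+1/d$, which is within the stated bound for large $d$.
\end{proof}

\begin{rem}
Let the assumptions of Theorem \ref{th:walsh} hold.
\begin{enumerate}[(i)]
\item A minimizer of $\frac12\norm{Ax-b}_2^2+\lambda\norm x_1$ with $\lambda>0$ solves $(\calP_1^\epsilon)$, with $\epsilon$ equal to the norm of its own residual. So part (3) applies to the entire Lasso path.
\item The loss is not caused by the columns in $S$. By \eqref{eq:weak}, least squares on the true support has error at most $25\nu$.
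\item For $\Lambda\ge10^6$, the stability term in Theorem \ref{th:upper}(3) is also of the right order. Take $H$ from Step 4, $\check x=x_0+\one_{H^\perp}$, $b=A\check x$ and $\epsilon=0$. The solution is $x_0$, and the error is $\sqrt k\ge\frac\Lambda8\norm{\check x-x_0}_1/\sqrt s$.
\item The lower bounds rely on the many subspaces of $\F_2^N$ and on noise that depends on $A$. We make no corresponding claim for Fourier matrices of prime order, or for noise that is independent of $A$.
\end{enumerate}
\end{rem}

\appendix
\section{Proof of Lemma \ref{lem:weak}}\label{app}

\begin{proof}
We take $C_1=3\cdot10^4$. Let
\[
U=\{u\mid\norm u_2=1,\ \norm{u_{S^c}}_1\le\sqrt k\}.
\]
By homogeneity, \eqref{eq:weak} can only fail on the event $\mathcal B$ that $\norm{Au}_2\le1/25$ for some $u\in U$. For $u\in U$ we have $\abs{\sprod{a,u}}\le M:=K(\sqrt s+\sqrt k)$, and the assumption on $m$ gives $M^2\le m/8$.

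\emph{Step 1: A second sample.} Let $a_1',\dots,a_m'$ be further independent copies of $a$. For fixed $u\in U$, the variable $\sprod{a,u}^2$ has mean $1$ and variance at most $M^2$. By Chebyshev's inequality, $\sum_i\sprod{a_i',u}^2\ge m/2$ with probability at least $1/2$. Hence $\prb{\mathcal B}\le2\prb{\mathcal B'}$, where $\mathcal B'$ is the event that some $u\in U$ satisfies
\begin{align}\label{eq:bad}
\sum_i\sprod{a_i,u}^2\le\frac m{625}\qquad\text{and}\qquad\sum_i\sprod{a_i',u}^2\ge\frac m2 .
\end{align}
We generate the two samples as follows. First draw independent copies $g_\iota$ of $a$, indexed by $\mathcal I=\{1,\dots,m\}\times\{0,1\}$. Then, for each $i$, let a fair coin decide which of $g_{i,0}$ and $g_{i,1}$ is $a_i$ and which is $a_i'$. This splits $\mathcal I$ into the set $\mathcal I_0$ of positions of the $a_i$ and the set $\mathcal I_1$ of positions of the $a_i'$. From now on we condition on the $g_\iota$.

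\emph{Step 2: Approximation on all scales.} Put $\lambda_\ell=2^\ell/10$, and let $L$ be the least integer with $\lambda_L\ge M$. Then $L+1\le m$. A \emph{state} consists of a vector $y$ supported on $S$ and a probability distribution $p$ on the $2d$ signed standard basis vectors $v$. It represents the vector
\[
\hat u=y+\sqrt k\sum_vp(v)\,v .
\]
In the initial state, $y=0$ and $p$ is uniform, so that $\hat u=0$. An \emph{update} is specified by a position $\iota\in\mathcal I$ and a number $\lambda\in\{\pm\lambda_0,\dots,\pm\lambda_L\}$. It replaces $y$ by $y+\lambda(g_\iota)_S/(2K^2s)$. It also multiplies $p(v)$ by $\exp\big(\lambda\sprod{g_\iota,v}/(2K^2\sqrt k)\big)$ and then normalizes $p$.

Fix $u\in U$. For each $i\notin S$, put mass $\abs{u(i)}/\sqrt k$ on the $i$-th basis vector, taken with the sign of $u(i)$. Spread the remaining mass uniformly over all $2d$ vectors. The resulting distribution $p^*$ satisfies
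\[
\sqrt k\sum_vp^*(v)\,v=u_{S^c},\qquad\norm{p^*}_2\le k^{-1/2}+(2d)^{-1/2}.
\]
Consider the potential
\[
\Phi=\frac s2\norm{y-u_S}_2^2+k\KL(p^*\Vert p)\ge0 ,
\]
where $\KL$ is the relative entropy. By Jensen's inequality, its initial value satisfies
\[
\Phi_0\le\frac s2+k\log\big(2d\norm{p^*}_2^2\big)\le s+k\log(6d/k).
\]
Since $\norm{(g_\iota)_S}_2^2\le K^2s$, an update increases the first term of $\Phi$ by at most
\[
\frac\lambda{2K^2}\sprod{g_\iota,y-u_S}+\frac{\lambda^2}{8K^2}.
\]
By Hoeffding's lemma, applied to the normalizing factor with $\abs{\sprod{g_\iota,v}}\le K$, it increases the second term by at most
\[
\frac\lambda{2K^2}\sprod{g_\iota,\hat u-y-u_{S^c}}+\frac{\lambda^2}{8K^2}.
\]
So if $\lambda\sprod{g_\iota,u-\hat u}\ge\lambda^2$, the potential decreases by at least $\lambda^2/(4K^2)$.

We run the stages $\ell=L,L-1,\dots,0$ in this order, without resetting the state. In stage $\ell$, as long as some $\iota$ satisfies $\abs{\sprod{g_\iota,u-\hat u}}>\lambda_\ell$, we update with this $\iota$ and with $\lambda=\lambda_\ell\sgn\sprod{g_\iota,u-\hat u}$. The process terminates, and the sum of $\lambda^2$ over all updates is at most $4K^2\Phi_0$.

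Let $\hat u_\ell$ be the vector at the end of stage $\ell$, and let $q_\ell$ be the total number of updates made until then. An update in stage $\ell'$ is counted in $q_\ell$ exactly when $\ell\le\ell'$. Therefore
\begin{align}\label{eq:budget}
\max_\iota\abs{\sprod{g_\iota,u-\hat u_\ell}}\le\lambda_\ell,\qquad\sum_{\ell=0}^L\lambda_\ell^2q_\ell\le\frac{16}3K^2\Phi_0 .
\end{align}

\emph{Step 3: A union bound.} For $q\ge1$, let $\mathcal E_q$ be the family of all sets of the form
\[
\{\iota\mid\abs{\sprod{g_\iota,\hat u}}\ge2\lambda_\ell\},
\]
where $0\le\ell\le L$ and $\hat u$ arises from the initial state by $q$ arbitrary updates. This family depends neither on $u$ nor on the coins, and $\abs{\mathcal E_q}\le m(4m^2)^q\le m^{4q}$.

For a fixed $E\subseteq\mathcal I$, put $\Delta(E)=\abs{E\cap\mathcal I_1}-3\abs{E\cap\mathcal I_0}$. The $m$ pairs contribute independently to $\Delta(E)$. A pair that meets $E$ in one position contributes $1$ or $-3$ with equal probability. Every other pair contributes $0$ or $-2$. Since $e^{1/2}+e^{-3/2}\le2$, we have $\E\,e^{\Delta(E)/2}\le1$. By Markov's inequality, outside an event of probability at most $\sum_{q\ge1}m^{4q-7q}\le2m^{-3}$,
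\begin{align}\label{eq:union}
\Delta(E)\le14\,q\log m\qquad\text{for all }q\ge1\text{ and }E\in\mathcal E_q .
\end{align}

\emph{Step 4: Conclusion.} Assume \eqref{eq:union}, and let $u\in U$. Put
\[
f_\iota=\sprod{g_\iota,u},\qquad E_\ell=\{\iota\mid\abs{\sprod{g_\iota,\hat u_\ell}}\ge2\lambda_\ell\},\qquad W_\iota=\sum_{\ell:\,\iota\in E_\ell}\lambda_\ell^2 .
\]
By \eqref{eq:budget}, $\iota\in E_\ell$ implies $\abs{f_\iota}\ge\lambda_\ell$, and $\abs{f_\iota}\ge3\lambda_\ell$ implies $\iota\in E_\ell$. Consequently
\[
W_\iota\le\tfrac43f_\iota^2\qquad\text{and}\qquad f_\iota^2\le9\lambda_0^2+36W_\iota .
\]
We have $\Delta(E_\ell)\le14q_\ell\log m$ for every $\ell$. This includes the case $q_\ell=0$, in which $E_\ell$ is empty. Summing with the weights $\lambda_\ell^2$ and using \eqref{eq:budget}, we get
\[
\sum_{\iota\in\mathcal I_1}f_\iota^2\le0.09m+144\sum_{\iota\in\mathcal I_0}f_\iota^2+2688K^2\Phi_0\log m\le0.19m+144\sum_{\iota\in\mathcal I_0}f_\iota^2 .
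\]
Since $0.19+144/625<1/2$, this excludes \eqref{eq:bad}. Hence $\prb{\mathcal B}\le4m^{-3}\le1/(2m)$.
\end{proof}

\end{document}
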